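# The Radius of Convergence of Gradient Descent for the Minimum Error Entropy Principle in Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how far from the true coefficients gradient descent for minimum error entropy (MEE) regression can be started. Consider $m$ observations in dimension $n\ge2$, the Gaussian kernel, and independent light-tailed noise. Fix a scaling parameter for which the expected risk increases along rays. Then the largest ball of starting points that all lead to the MEE estimator has radius $(C_1+o(1))m^2/\log m$, and the obstruction is a saddle point. For bounded noise, the nearest spurious local minimum lies at distance $(C_2+o(1))m^2/\log m$. Both constants are explicit, and $C_2>C_1$. Convergence from every starting point sets in only when the scaling parameter reaches the order $m^{2n-2}/\sqrt{\log m}$, and this order is sharp.**

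***Index Terms*—Minimum error entropy, gradient descent method, basin of attraction, spurious local minima, large deviations.**

## I. Introduction

The minimum error entropy (MEE) principle [2] fits a regression model by making the distribution of the residuals as concentrated as possible, as measured by a kernel estimate of Rényi's quadratic entropy. It is a common alternative to least squares under non-Gaussian noise, and its consistency has been studied in detail [3]. Its objective is bounded and non-convex, so the output of a gradient method can depend on where the method starts.

Let $(\mathbf x_i,y_i)_{i=1}^m$ be independent observations from the model $Y=\mathbf w_*^\top X+\epsilon$ with $X\in\mathbb R^n$. Write $G(z)=\exp(-z^2/2)$ and $c_0=1/\sqrt{2\pi}$. With the Gaussian kernel and scaling parameter $h>0$, the MEE estimator $\hat{\mathbf w}$ minimizes

$$R(\mathbf w)=-\frac{c_0h^2}{m^2}\sum_{i=1}^m\sum_{j=1}^mG\left(\frac{(y_i-\mathbf w^\top\mathbf x_i)-(y_j-\mathbf w^\top\mathbf x_j)}{h}\right).$$

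Let $V_{XX}$ be the covariance matrix of $X$ and $\lambda_{\max}$ its largest eigenvalue. We consider gradient descent

$$\mathbf w_t=\mathbf w_{t-1}-\eta_t\nabla R(\mathbf w_{t-1}),\qquad 0<\eta_t\le\frac1{2c_0\lambda_{\max}},\qquad\sum_t\eta_t=\infty.\tag{1}$$

Hu, Wu, and Zhou [1] bounded the error of this iteration for bounded data, $\mathbf w_0=0$, and $h$ above a threshold that does not depend on $m$. They remark in [1, Sec. VII] that any other starting point would also do. For a starting point chosen in advance, their argument adapts after enlarging $h$. We ask the corresponding question for a given sample and a given $h$: *how far away can the iteration start, and how large must $h$ be before it can start anywhere?*

The results we know of do not answer this. The analysis in [4] is local, and the contraction theorem in [5] ties $h$ to the radius of a ball. Later work projects onto a ball [7] or starts at zero with large $h$ [8]. Syed, Pardalos, and Principe [6] showed that a suitable kernel width makes the MEE criterion invex, which raises the question of how that width depends on $m$. For non-convex losses that are sums over single observations, the landscape theory of [9], [10] and the basin estimates of [11] concern restricted parameter regions. Uniform convergence is also of limited use here. At distance $r$ the expected risk has radial derivative of order $r^{-2}$, so a gradient error of order $m^{-1/2}$ gives no information beyond $r\approx m^{1/4}$. The closest precedent for our viewpoint is the theorem of Reeds [12] that the number of false maxima of the Cauchy location likelihood is asymptotically Poisson.

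We make the following assumption throughout.

**(A)** The dimension $n\ge2$ is fixed, and $X$ has a density bounded by $C\exp(-c\|\mathbf x\|)$. The noise is independent of $X$, is not constant, and satisfies $\mathbf E\exp(t|\epsilon|)<\infty$ for all $t$.

For the first two theorems we also require that the expected risk has no traps of its own.

**(B)** $(\mathbf w-\mathbf w_*)^\top\nabla\mathbf ER(\mathbf w)>0$ for all $\mathbf w\ne\mathbf w_*$.

Let $\epsilon'$ be an independent copy of $\epsilon$. By Lemma 6, (B) holds for every $h$ if $X$ is Gaussian or $\epsilon-\epsilon'$ is unimodal. It also holds whenever $|\epsilon|\le h/2$.

To define the constants, put $\xi=(\epsilon-\epsilon')/h$ and, for $\theta=(\theta_1,\theta_2)$,

$$\phi_\theta(s,\xi)=\theta_1sG'(s-\xi)-\theta_2s^2G''(s-\xi),\qquad\Lambda(\theta)=\mathbf E\int_{\mathbb R}\big(\mathrm e^{\phi_\theta(s,\xi)}-1\big)\,ds.$$

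Set

$$I_1=-\min_{\theta_1\ge0}\Lambda(\theta_1,0),\qquad I_2=-\min_{\theta_1,\theta_2\ge0}\Lambda(\theta_1,\theta_2),$$

where $I_2$ is used only for bounded noise. For a unit vector $\mathbf a$, let $p_{\mathbf a}$ be the density of $\mathbf a^\top X$, and put

$$\gamma(\mathbf a)=\int p_{\mathbf a}^2,\qquad\gamma_*=\min_{\|\mathbf a\|=1}\gamma(\mathbf a),\qquad r_m=\frac{\gamma_*\,m^2}{4(n-1)\log m}.$$

Thus $-\log\gamma_*$ is the largest Rényi entropy of a projection of $X$. For Gaussian $X$ we have $\gamma_*=(4\pi\lambda_{\max})^{-1/2}$.

We write *w.h.p.* for "with probability tending to one as $m\to\infty$." A stationary point is *nondegenerate* if its Hessian is invertible.

**Theorem 1:** Fix $h>0$ and $0<\delta<1$, and assume (B). Then $0<I_1<\infty$, and the following hold w.h.p.

(a) $R$ has a unique global minimizer $\hat{\mathbf w}$, and (1) converges to it from every $\mathbf w_0$ with $\|\mathbf w_0-\mathbf w_*\|\le(1-\delta)I_1hr_m$.

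(b) Within distance $(1+\delta)I_1hr_m$ of $\mathbf w_*$ there is a nondegenerate saddle point of $R$ with exactly one negative Hessian eigenvalue.

Moreover, $\|\hat{\mathbf w}-\mathbf w_*\|^2=O_P(1/m)$.

An iteration started at the saddle never moves, so the radius in (a) is exact. A nondegenerate local minimizer is a more serious obstacle, because it attracts an open set. The first spurious one appears strictly farther out.

**Theorem 2:** Suppose in addition that the noise is bounded. Then $I_1<I_2<\infty$. W.h.p., $\hat{\mathbf w}$ is the only local minimizer within distance $(1-\delta)I_2hr_m$ of $\mathbf w_*$, and there is another, nondegenerate, local minimizer within distance $(1+\delta)I_2hr_m$.

The last result identifies the scaling parameter at which all such points disappear. It does not require (B).

**Theorem 3:** Let $b_m=m^{2n-2}/\sqrt{\log m}$.

(a) Suppose $h_m/b_m\to\infty$. W.h.p., for every $h\ge h_m$, $R$ has exactly one stationary point in $\mathbb R^n$. If also $\eta_t\le1/(4c_0\operatorname{tr}V_{XX})$, then (1) converges to it from every starting point.

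(b) Suppose $h_m,N_m\ge1$ and $N_mh_m/b_m\to0$. W.h.p., for every $0<h\le h_m$, $R$ has at least $N_m$ nondegenerate local minimizers.

In particular, for every fixed $h$ there are at least $m^{2n-2-o(1)}$ attracting local minimizers. This applies to bounded models satisfying all the hypotheses of [1], so the remark there cannot hold uniformly in the starting point.

The scale $m^2/\log m$ arises as follows. At distance $r$, only about $m^2/r$ pairs of residuals are close enough to affect $R$. Close pairs behave like a Poisson process, as in [13], and they reverse the radial derivative with probability exponentially small in $m^2/r$. This is balanced against about $r^{n-1}$ nearly independent directions, in the manner of the Erdős–Rényi law [14]. Since the relevant events have polynomially small probability, we need Poisson estimates with small *relative* error. Lemma 4 is an elementary estimate of this kind, of the type of Suen's inequality [15]. The idea in Theorem 3(b) of placing modes at intersections of thin Gaussian ridges appears in [16].

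## II. Preliminaries

Constants $c,C>0$ may change between occurrences and never depend on $m$. In Sections II–IV, $h$ is fixed and the constants may depend on it.

We regard pairs $e=\{i,j\}$, $i<j$, as edges of a graph on the sample. Write $\mathbf x_e=\mathbf x_i-\mathbf x_j$, $\epsilon_e=\epsilon_i-\epsilon_j$, and $\xi_e=\epsilon_e/h$. With $\mathbf u=(\mathbf w-\mathbf w_*)/h$,

$$R=-\frac{c_0h^2}{m^2}(m+2F),\qquad F(\mathbf u)=\sum_eG(\mathbf u^\top\mathbf x_e-\xi_e).$$

Put $L=\log^2m$. By (A), there is a deterministic sequence $\ell_m=o(\log m)$ such that the event

$$\Omega=\{\|\mathbf x_e\|\le L\text{ and }|\epsilon_e|\le\ell_m\text{ for all }e\}$$

holds w.h.p.

The density $g$ of $\mathbf x_e$ is even, continuous, positive at $0$, and bounded by $C\exp(-c\|\mathbf x\|)$. Hence the density $g_{\mathbf a}(s)$ of $\mathbf a^\top\mathbf x_e$ is bounded and jointly continuous in $(\mathbf a,s)$, with $g_{\mathbf a}(0)=\gamma(\mathbf a)\ge\gamma_*>0$. The one- and two-dimensional orthogonal projections of $X$ have uniformly bounded densities.

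We often use the following *forest bound*, which is proved by removing leaves one at a time. Suppose each edge of a forest with $k$ edges carries an event depending on its two observations, with conditional probability at most $\beta$ given either one. Then all $k$ events occur with probability at most $\beta^k$.

**Lemma 4:** Let $Z_i=(\mathbf x_i,\epsilon_i)$. Let $\psi$ be a symmetric function with values in $[0,1]$ and $\sup_z\mathbf E\psi(z,Z_1)\le\beta\le1/(2m)$. Put $p=\mathbf E\psi(Z_1,Z_2)$ and $Q_k=\mathbf E\prod_{i<j\le k}(1-\psi(Z_i,Z_j))$. Then for $1\le k\le m$,

$$Q_k\ge(1-m\beta)Q_{k-1},\qquad\log Q_k=-\binom k2p\,\big(1+O(m\beta)\big).$$

*Proof:* Given the sample, join $i$ and $j$ independently with probability $\psi(Z_i,Z_j)$. Then $Q_k$ is the probability that $\{1,\dots,k\}$ spans no edge. Conditioning on the first $k$ vertices gives $(1-k\beta)Q_k\le Q_{k+1}\le Q_k$.

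A union bound gives $Q_k-Q_{k+1}\le kpQ_{k-1}$. Conversely, for $i\le k$, the probability that $\{i,k+1\}$ is the only edge among the first $k+1$ vertices is at least $pQ_{k-1}-2(k-1)p\beta Q_{k-2}$. These $k$ events are disjoint. Hence $Q_{k+1}/Q_k=1-kp(1+O(m\beta))$. Take logarithms and sum. ■

**Lemma 5:** W.h.p. the following hold for all $h$. Every nondegenerate local minimizer attracts a ball of starting points under (1). If the iterates stay in a compact set whose only stationary point is such a minimizer, they converge to it.

*Proof:* Let $\hat V=m^{-2}\sum_e\mathbf x_e\mathbf x_e^\top$, which converges to $V_{XX}$. Since $|G''|\le1$, w.h.p. $\|\nabla^2R\|\le2c_0\|\hat V\|\le3c_0\lambda_{\max}$ everywhere. On a ball around the minimizer on which $\nabla^2R\succeq\kappa I$ with $\kappa>0$, each step multiplies the distance to the minimizer by at most $\max\{1-\eta_t\kappa,1/2\}$. This proves the first claim.

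Each step also lowers the bounded function $R$ by at least $\eta_t\|\nabla R(\mathbf w_{t-1})\|^2/4$. So the gradient tends to zero along a subsequence, and in the situation of the second claim that subsequence enters the ball. ■

**Lemma 6:** Condition (B) holds in the three cases listed after it. Under (B), for every sufficiently large fixed $r_0$, w.h.p. $F$ has exactly one stationary point $\hat{\mathbf u}$ in $\{\|\mathbf u\|\le r_0\}$. This point is nondegenerate, is the unique global maximizer, and satisfies $\|\hat{\mathbf u}\|=O_P(m^{-1/2})$.

*Proof:* Let $\bar F=\mathbf EF/\binom m2$. Fourier inversion, as in [3], gives

$$\bar F(\mathbf u)=c_0\int G(t)\,|\mathbf E\,\mathrm e^{it\mathbf u^\top X}|^2\,|\mathbf E\,\mathrm e^{it\epsilon/h}|^2\,dt.$$

This proves (B) for Gaussian $X$. It also shows, in all cases, that $\nabla\bar F(0)=0$ and $\nabla^2\bar F(0)\prec0$.

For the other two cases it suffices that the even function $k(s)=\mathbf EG(s-\xi)$ has $k'(s)<0$ for $s>0$. A symmetric unimodal $\xi$ is a mixture of uniform laws on intervals $[-b,b]$, $b\ge0$, and the inequality is immediate for each of these. If $|\xi|\le1$, it follows from $k(s)=G(s)\mathbf E[G(\xi)\cosh(s\xi)]$ and $\xi\tanh(s\xi)<s$.

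The third derivatives of $F/\binom m2$ are uniformly $O_P(1)$. The law of large numbers for U-statistics therefore gives $F/\binom m2\to\bar F$ in $C^2$ on compact sets, in probability. With (B), this yields a unique stationary point in the ball, which is nondegenerate and tends to $0$. The rate follows from $\nabla F(0)/\binom m2=O_P(m^{-1/2})$.

Finally, slabs in $\mathbb R^{n+1}$ form a Vapnik–Chervonenkis class. Uniformly over $\|\mathbf u\|\ge r_0$, an interval of length $2b$ therefore contains at most a fraction $Cb/r_0+o_P(1)$ of the numbers $\mathbf u^\top\mathbf x_i-\epsilon_i/h$. Thus $F(\mathbf u)/m^2\le Cb/r_0+G(b)+o_P(1)$. For $b$ and then $r_0$ large, this is less than $F(0)/m^2$. ■

Call $\theta\in[0,\infty)^2\setminus\{0\}$ *admissible* if $\theta_2=0$ or the noise is bounded. For such $\theta$,

$$|\phi_\theta|+|\partial_s\phi_\theta|\le C(1+|\xi|)\,\mathrm e^{-(s-\xi)^2/4}.\tag{2}$$

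Together with (A), this justifies the differentiations and limits under integral signs below. Define

$$\Phi_k=\mathbf E\int s^kG^{(k)}(s-\xi)\,\mathrm e^{\phi_\theta}ds\quad(k=1,2),\qquad\Phi_\perp=\mathbf E\int G''(s-\xi)\,\mathrm e^{\phi_\theta}ds.$$

Then $\partial_1\Lambda=\Phi_1$ and, for bounded noise, $\partial_2\Lambda=-\Phi_2$.

**Lemma 7:**

(a) If $\theta$ is admissible and $\theta_1>0$, then $\Phi_\perp<0$.

(b) $I_1\in(0,\infty)$ is attained at some $\theta_1>0$, where $\Phi_1=0$ and $\Phi_2=I_1/\theta_1$.

(c) For bounded noise, $I_2\in(I_1,\infty)$ is attained at a point with $\theta_1,\theta_2>0$. Arbitrarily near it there are points with $\Phi_1=0$ and $\Phi_2<0$.

*Proof:* (a) Pointwise, $G''\mathrm e^{\phi_\theta}\le G''\mathrm e^{\theta_1sG'}$, so we may take $\theta_2=0$. Put $z=s-\xi$ and substitute $p=G'(z)$. Each $p$ with $0<|p|<\mathrm e^{-1/2}$ has two preimages, with $|z_1|<1<|z_2|$ and $pz_2<pz_1<0$. Since $G''(z_1)<0<G''(z_2)$, the integral over $s$ equals

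$$\int\mathrm e^{\theta_1\xi p}\big(\mathrm e^{\theta_1pz_2}-\mathrm e^{\theta_1pz_1}\big)dp<0.$$

(b) Both $sG'(s-\xi)$ and $-s^2G''(s-\xi)$ are positive when $s$ is strictly between $0$ and $\xi$ and $|s-\xi|<1$. This set has positive measure. Using $\mathrm e^\phi-1\ge\phi$ elsewhere, we obtain $\Lambda(\theta)\ge c\,\mathrm e^{c\|\theta\|}-C(1+\|\theta\|)$ for admissible $\theta$. So both minima are attained.

Since $\Lambda(0)=0$ and $\partial_1\Lambda(0)=-\sqrt{2\pi}$, we have $I_1>0$, and the minimizer has $\theta_1>0$ and $\Phi_1=0$. Integration by parts gives

$$I_1=\mathbf E\int s\,\partial_s\phi_\theta\,\mathrm e^{\phi_\theta}ds=\theta_1(\Phi_1+\Phi_2).$$

(c) By (b), $\partial_2\Lambda<0$ at the minimizer for $I_1$. Hence $I_2>I_1$, and the minimizer for $I_2$ has $\theta_2>0$. To exclude $\theta_1=0$, we show that $\Phi_1(0,\theta_2)<0$.

By symmetry, fix $\xi\ge0$. For $z>0$ put $\alpha=\theta_2(1-z^2)G(z)$ and $k(s)=s\,\mathrm e^{\alpha s^2}$. Pairing $z$ with $-z$ shows that the integral over $s$ in $\Phi_1$ equals $-2\int_0^\infty z^2G(z)D(z)\,dz$, where

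$$D(z)=\frac{k(\xi+z)-k(\xi-z)}{2z}.$$

Thus $D(z)$ is the mean of $k'(s)=(1+2\alpha s^2)\mathrm e^{\alpha s^2}$ over $[\xi-z,\xi+z]$. Let $\tau=\theta_2\xi^2$. For $z<1$ we have $D\ge1+3\tau(1-z^2)G(z)$. For $z>1$ we have $-\theta_2/2<\alpha<0$ and $D\ge-2\mathrm e^{-3/2}>-0.45$.

If $\tau\le1$, then $D\ge0$ for $z>1$ as well. This is clear for $z\ge\xi$, and for $z<\xi$ it follows from

$$\log\frac{k(\xi+z)}{k(\xi-z)}\ge\frac{2z}{\xi}(1+2\alpha\xi^2)\ge0.$$

If $\tau>1$, we use $\mathrm e^{-y}\ge1-y+y^2/2-y^3/6$ and $\int_0^\infty z^2G=\sqrt{\pi/2}$ to get

$$\int_0^1z^2G>0.24,\qquad\int_0^1z^2(1-z^2)G^2>0.08,\qquad\int_1^\infty z^2G<1.02.$$

Then $\int_0^\infty z^2GD>0.48-0.459>0$. In both cases the integral over $s$ is negative.

The minimizer is therefore interior, so $\nabla\Lambda=0$ there. The Hessian of $\Lambda$ is positive definite, because $sG'$ and $s^2G''$ are linearly independent. By the inverse function theorem, $\nabla\Lambda=(0,t)$ has a nearby solution for every small $t>0$. ■

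## III. Convergence Inside the Critical Radius

In this section we prove Theorem 1(a) and the first half of Theorem 2. Both follow from an estimate for

$$S_\theta(\mathbf u)=\theta_1\mathbf u^\top\nabla F(\mathbf u)-\theta_2\mathbf u^\top\nabla^2F(\mathbf u)\mathbf u=\sum_e\phi_\theta(\mathbf u^\top\mathbf x_e,\xi_e).$$

**Proposition 8:** Let $\theta$ be admissible with $\Lambda(\theta)<0$. Condition (B) is not needed, and zero noise is allowed. Fix $0<\delta<1$ and put $\bar r=(1-\delta)|\Lambda(\theta)|r_m$. There is a constant $r_0$ such that w.h.p.

$$S_\theta(\mathbf u)\le-1\ \text{ for }r_0\le\|\mathbf u\|\le\bar r,\qquad\|\nabla F(\mathbf u)\|\le m^{3/4}\ \text{ for }\bar r/2\le\|\mathbf u\|\le\bar r.$$

*Proof:* *Step 1: Discretization.* On each sphere of radius $r_0(1+L^{-5})^j\le\bar r$, $j\ge0$, choose a minimal $L^{-5}$-net. The union $\mathcal N$ has at most $m^{2(n-1)+o(1)}$ points. Every $\mathbf u'$ in the annulus has the form $\rho\mathbf u+\mathbf v$ with $\mathbf u\in\mathcal N$, $1\le\rho\le1+L^{-5}$, and $\|\mathbf v\|\le2L^{-5}$.

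Call $e$ *close* for $\mathbf u$ if $|\mathbf u^\top\mathbf x_e|\le3L$. On $\Omega$, (2) shows that passing from $\mathbf u$ to $\mathbf u'$ changes the term of a close pair by at most $L^{-2}$. Any other pair contributes at most $m^{-2}$ in norm to $S_\theta(\mathbf u')$ and to $\nabla F(\mathbf u')$. Hence $S_\theta(\mathbf u')\le1+\tilde S(\mathbf u)$, where

$$\tilde S(\mathbf u)=\sum_e\tilde\phi_e,\qquad\tilde\phi_e=\big(\phi_\theta(\mathbf u^\top\mathbf x_e,\xi_e)+L^{-2}\big)\mathbf 1\{e\text{ close}\}.$$

It suffices to show that $\tilde S\le-2$ on $\mathcal N$.

Fix $\mathbf u=r\mathbf a\in\mathcal N$. We have $|\tilde\phi_e|\le CL$. Given one endpoint, a pair is close with probability at most $\beta=CL/r$. The density of $\mathbf u^\top\mathbf x_e$ is $g_{\mathbf a}(s/r)/r$. By dominated convergence, as $r,m\to\infty$ and uniformly in $\mathbf a$,

$$r\,\mathbf E\tilde\phi_e\to-\sqrt{2\pi}(\theta_1+2\theta_2)\gamma(\mathbf a),\qquad r\,\mathbf E(\mathrm e^{\tilde\phi_e}-1)\to\Lambda(\theta)\gamma(\mathbf a),\qquad r\,\mathbf E|\mathrm e^{\tilde\phi_e}-1|\le C.\tag{3}$$

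Choose $r_0$ so that $\mathbf E\tilde S\le-cm^2/r$ for $r\ge r_0$ and large $m$.

*Step 2: The range $r\le m^{7/4}$.* Expand $\mathbf E(\tilde S-\mathbf E\tilde S)^{2k}$ over sequences of $2k$ edges. Each term factors over the components of the resulting multigraph. It vanishes unless every component has at least two edges, counted with multiplicity.

Consider a component with $j\ge2$ edges and $l+1$ vertices, so that $1\le l\le j$. Integrating along a spanning tree bounds its factor by $(CL)^j(2\beta)^l$. Summing over its vertex labels gives at most

$$(CL^2)^j\,m(m/r)^l\le(CL^2m^2/r)^j\max\{(m^2/r)^{1-j},m^{1-j}\}\le\big(CL^2m^{-1/8}\,m^2/r\big)^j.$$

By Markov's inequality, $\Pr(\tilde S>-2)\le C_kL^{4k}m^{-k/4}$. With $k=8n$, the sum of these bounds over $\mathcal N$ tends to zero.

*Step 3: The range $r>m^{7/4}$.* Suppose that, in the graph of close pairs, the components with at least three vertices cover $24n$ or more vertices. Then the graph contains a forest with $j\in[24n,24n+2]$ vertices and at least $2j/3$ edges. By the forest bound, this has probability at most $C(m\beta^{2/3})^{24n}\le m^{-4n+o(1)}$. Also, $k=\lceil\sqrt m\rceil$ disjoint close pairs exist with probability at most $(m^2\beta)^k/k!$, which is smaller than every power of $1/m$.

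So w.h.p., at all these net points, all but $O(1)$ close pairs are isolated edges, and there are at most $2\sqrt m$ close pairs. On $\Omega$, the latter fact gives the bound on $\nabla F$.

Let $f_e^+$ and $f_e^-$ be the positive and negative parts of $\mathrm e^{\tilde\phi_e}-1$. On $\Omega$, (2) gives $\tilde\phi_e\le o(\log m)$. Expanding the product of $1+f_e^+$ over the isolated edges therefore gives

$$\mathrm e^{\tilde S}\le m^{o(1)}W,\qquad W=\sum_{M\text{ matching}}\ \prod_{e\in M}f_e^+\prod_{e\text{ vertex-disjoint from }M}(1-f_e^-).$$

Put $\mu^\pm=\binom m2\mathbf Ef_e^\pm$, and note that $m\beta\to0$. For a matching with $k$ edges, the two products are independent. By Lemma 4, the mean of the second is at most $\exp\{-(1-Cm\beta)\mu^-+2km\beta\}$. There are at most $\binom m2^k/k!$ such matchings. Summing over $k$ and using (3), we obtain

$$\mathbf EW\le\exp\{\mathrm e^{2m\beta}\mu^+-(1-Cm\beta)\mu^-\}=\exp\Big\{\frac{m^2\gamma(\mathbf a)}{2r}\big(\Lambda(\theta)+o(1)\big)\Big\}\le m^{-\frac{2(n-1)}{1-\delta}+o(1)}.$$

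On the events above, $\tilde S>-2$ forces $W\ge m^{-o(1)}$. Markov's inequality and a union bound over $\mathcal N$ complete the proof. ■

*Proof of Theorem 1(a):* Take $\theta$ from Lemma 7(b). Proposition 8 gives $\mathbf u^\top\nabla F\le-1/\theta_1$ on the annulus. By Lemma 6, $\hat{\mathbf u}$ is then the only stationary point in the ball of radius $\bar r$.

The iteration reads $\mathbf u_t=\mathbf u_{t-1}+2c_0\eta_tm^{-2}\nabla F(\mathbf u_{t-1})$. Its steps have length at most $CL$, so it cannot leave the ball from a point of norm at most $\bar r/2$. If $\bar r/2\le\|\mathbf u_{t-1}\|\le\bar r$, then

$$\|\mathbf u_t\|^2-\|\mathbf u_{t-1}\|^2\le\frac{2c_0\eta_t}{m^2}\Big(-\frac2{\theta_1}+Cm^{-1/2}\Big)<0.$$

Hence the ball is invariant, and Lemma 5 applies. The error bound for $\hat{\mathbf w}$ is part of Lemma 6. ■

*Proof of the first half of Theorem 2:* Take the minimizer $\theta$ from Lemma 7(c). At a local maximizer of $F$ we have $S_\theta\ge0$. Now apply Proposition 8 and Lemma 6. ■

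## IV. Stationary Points Beyond the Critical Radius

In this section we show that some direction realizes the configuration of close pairs that is extremal in Proposition 8.

Choose $\mathbf a_*$ with $\gamma(\mathbf a_*)=\gamma_*$, and let $P$ be the orthogonal projection onto $\mathbf a_*^\perp$. On the space of *marks* $\omega=(s,\mathbf x,\xi)\in\mathbb R\times\mathbf a_*^\perp\times\mathbb R$, define

$$\nu=ds\otimes\frac{g(\mathbf x)\,d\mathbf x}{\gamma_*}\otimes\operatorname{law}(\xi).$$

The middle factor is a symmetric probability measure on $\mathbf a_*^\perp$ with positive definite covariance $\Sigma$.

Let $T$ be the closed ball of radius $1/2$ around $(1,0)$ in $\mathbb R\times\mathbf a_*^\perp$. For $(\rho,\mathbf v)\in T$ put $G_\omega(\rho,\mathbf v)=G(\rho s+\mathbf v^\top\mathbf x-\xi)$. Then $G_{-\omega}=G_\omega$, and

$$\kappa(\omega):=\|G_\omega\|_{C^2(T)}\le C(1+s^2+\|\mathbf x\|^2)\exp\{-(|s|-\|\mathbf x\|-2|\xi|)_+^2/16\}.\tag{4}$$

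For admissible $\theta$, let $q=\mathrm e^{\phi_\theta}$. By (2) and (4), $\int\kappa(1+q)\,d\nu<\infty$. Define

$$\Psi_\theta=\int G_\omega\,q\,d\nu,\qquad J(\theta)=\int(q\log q-q+1)\,d\nu=\theta_1\Phi_1-\theta_2\Phi_2-\Lambda(\theta).$$

By symmetry in $\mathbf x$,

$$\nabla\Psi_\theta(1,0)=(\Phi_1,0),\qquad\nabla^2\Psi_\theta(1,0)=\operatorname{diag}(\Phi_2,\ \Phi_\perp\Sigma).\tag{5}$$

**Proposition 9:** Let $\theta$ be admissible, $J'>J(\theta)$, $r=J'r_m$, and $\lambda=\binom m2\gamma_*/r$. For every $\delta>0$, w.h.p. there is a unit vector $\mathbf a$ with $\|\mathbf a-\mathbf a_*\|\le1/\log m$ such that the function $(\rho,\mathbf v)\mapsto F(\rho r\mathbf a+\mathbf v)/\lambda$ is within $\delta$ of $\Psi_\theta$ in $C^2(T)$.

*Proof:* *Step 1: The events.* Note that $\lambda\sim2(n-1)(\log m)/J'$. Choose $0<\alpha<1$ with $2-\alpha>2J(\theta)/J'$. In the cap $\|\mathbf a-\mathbf a_*\|\le1/\log m$, choose an $m^{\alpha-2}$-separated set $\mathcal A$ of $m^{(2-\alpha)(n-1)-o(1)}$ unit vectors. All estimates below are uniform over $\mathcal A$.

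Give $e$ the mark $\omega_e^{\mathbf a}=(r\mathbf a^\top\mathbf x_e,P\mathbf x_e,\xi_e)$. Its first two coordinates have density

$$\frac{g(\mathbf x+y\mathbf a_*)}{r\,\mathbf a^\top\mathbf a_*},\qquad y=\frac{s/r-\mathbf a^\top\mathbf x}{\mathbf a^\top\mathbf a_*}.$$

After multiplication by $\binom m2/\lambda$, this density is bounded by $C\mathrm e^{-c\|\mathbf x\|}$ and converges pointwise to $g(\mathbf x)/\gamma_*$.

Fix $0<\zeta<1$. Choose a centered ball $D$ in the mark space such that $\int_{D^c}\kappa(1+q)\,d\nu\le\zeta\delta/4$. Partition $D$ into finitely many Borel cells $D_l=-D_l$, on each of which $G_\omega$ varies by at most $\delta/(8\int_Dq\,d\nu)$ in $C^2(T)$. Put

$$k_l=\Big\lfloor\lambda\int_{D_l}q\,d\nu\Big\rfloor,\qquad k=\sum_lk_l=O(\log m).$$

Let $E_{\mathbf a}$ be the event that the pairs with marks in $D$ form a matching, with exactly $k_l$ marks in $D_l$ for each $l$. On $E_{\mathbf a}$,

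$$\Big\|\lambda^{-1}\sum_{e:\ \omega_e^{\mathbf a}\in D}G_{\omega_e^{\mathbf a}}-\Psi_\theta\Big\|_{C^2(T)}\le\delta/2+o(1).\tag{6}$$

Let $p_l^{\mathbf a}=\Pr(\omega_e^{\mathbf a}\in D_l)$ and $\mu_l^{\mathbf a}=\binom m2p_l^{\mathbf a}=\lambda(\nu(D_l)+o(1))$. Given one endpoint, a mark falls in $D$ with probability at most $\beta=C/r$. Also $p_l^{\mathbf a}\ge c\beta$ whenever $k_l>0$. By Stirling's formula and Jensen's inequality on each cell,

$$\pi_{\mathbf a}:=\prod_l\frac{\mathrm e^{-\mu_l^{\mathbf a}}(\mu_l^{\mathbf a})^{k_l}}{k_l!}\ge\exp\{-\lambda(J(\theta)+o(1))\}.$$

The choice of $\alpha$ therefore gives $\Pi:=\sum_{\mathbf a\in\mathcal A}\pi_{\mathbf a}\to\infty$.

*Step 2: First moment and the remaining pairs.* A *typed matching* $M$ consists of $k$ disjoint pairs, of which $k_l$ are assigned to $D_l$. There are $(1+o(1))\binom m2^k/\prod_lk_l!$ of them. Let $E_{\mathbf a,M}$ be the event that each pair of $M$ has its mark in its cell, and that no pair vertex-disjoint from $M$ has its mark in $D$. These events cover $E_{\mathbf a}$. Since $km\beta+m^3\beta^2\to0$, Lemma 4 gives

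$$\sum_M\Pr(E_{\mathbf a,M})=(1+o(1))\pi_{\mathbf a}.$$

Condition on $E_{\mathbf a,M}$. A pair $e\notin M$ that meets $M$ satisfies $|r\mathbf a^\top\mathbf x_e|\le10L$ with probability at most $CL\beta$. If $e$ joins two pairs of $M$, this follows from the forest bound and $p_l^{\mathbf a}\ge c\beta$. Otherwise, drop the outer endpoint of $e$ from the conditioning, which costs a factor $1+o(1)$ by Lemma 4.

There are at most $2km$ such pairs. So with conditional probability $1-o(1)$, all of them satisfy $|r\mathbf a^\top\mathbf x_e|>10L$. The resulting subevents are disjoint for different $M$ and are contained in $E_{\mathbf a}$. Hence

$$\Pr(E_{\mathbf a})=(1+o(1))\pi_{\mathbf a}.\tag{7}$$

Next consider the sum of $\kappa(\omega_e^{\mathbf a})\mathbf 1\{\omega_e^{\mathbf a}\notin D\}$ over pairs vertex-disjoint from $M$. Dropping both endpoints of $e$ from the conditioning shows that this sum has conditional mean at most $\lambda(\zeta\delta/4+o(1))$. It therefore exceeds $\lambda\delta/4$ with conditional probability at most $\zeta+o(1)$.

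Let $E_{\mathbf a}^*\subset E_{\mathbf a}$ be the union over $M$ of the subevents above, each restricted to the case where this sum is at most $\lambda\delta/4$. Then

$$\Pr(E_{\mathbf a}\setminus E_{\mathbf a}^*)\le(\zeta+o(1))\pi_{\mathbf a}.\tag{8}$$

On $E_{\mathbf a}^*\cap\Omega$, the pairs $e\notin M$ that meet $M$ contribute $o(1)$ by (4). Together with (6), this shows that $\mathbf a$ has the required property.

*Step 3: Second moment.* Let $\mathbf a\ne\mathbf a'$. Since two-dimensional projections have bounded densities,

$$\Pr(\omega_e^{\mathbf a}\in D,\ \omega_e^{\mathbf a'}\in D)\le C\beta^2m^{2-\alpha}=o(m^{-2}).\tag{9}$$

We bound $\Pr(E_{\mathbf a}\cap E_{\mathbf a'})$ by summing over typed matchings $M,M'$. By Lemma 4 and (9), the probability that no pair vertex-disjoint from both has either mark in $D$ is $(1+o(1))\exp\{-\sum_l(\mu_l^{\mathbf a}+\mu_l^{\mathbf a'})\}$. This event is independent of the marks on $M$ and $M'$.

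Suppose $M$ and $M'$ share $j$ vertices. Their union, as a multigraph, consists of paths and even cycles. For each component, compare the probability of its prescribed marks with the product of the corresponding cell probabilities.

- For a single edge, the ratio is $1$.
- For a path with $d\ge2$ edges, and hence $d-1$ shared vertices, the ratio is at most $C^d$ by the forest bound.
- For a cycle with $d\ge4$ edges, all $d$ vertices are shared. Deleting one edge bounds the ratio by $C^d/\beta\le C^dm^{d/2}$.
- For a double edge, which has two shared vertices, (9) bounds the ratio by $Cm^{2-\alpha}$.

The total ratio is thus at most $(Cm^{1-\alpha/2})^j$. The fraction of pairs $(M,M')$ sharing $j$ vertices is at most $(4k^2/m)^j$. Consequently,

$$\Pr(E_{\mathbf a}\cap E_{\mathbf a'})\le(1+o(1))\pi_{\mathbf a}\pi_{\mathbf a'}\sum_{j\ge0}(Ck^2m^{-\alpha/2})^j=(1+o(1))\pi_{\mathbf a}\pi_{\mathbf a'}.$$

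By (7) and Chebyshev's inequality, w.h.p. at least $\Pi/2$ of the events $E_{\mathbf a}$ occur. By (8) and Markov's inequality, the probability that no $E_{\mathbf a}^*$ occurs is at most $2\zeta+o(1)$. Since $\zeta$ is arbitrary, the proposition follows. ■

*Proof of Theorem 1(b) and the second half of Theorem 2:* Under a sufficiently small $C^2$ perturbation, a nondegenerate stationary point moves arbitrarily little and keeps its signature. Also, $(\rho,\mathbf v)\mapsto\rho r\mathbf a+\mathbf v$ is a linear isomorphism. Suppose $(1,0)$ is a nondegenerate stationary point of $\Psi_\theta$. Then Proposition 9 gives, w.h.p., a stationary point $\mathbf u$ of $F$ with the same signature and with $\|\mathbf u\|/r_m$ as close to $J(\theta)$ as we wish.

For Theorem 1(b), take $\theta$ from Lemma 7(b), so that $J(\theta)=I_1$. By (5) and Lemma 7(a), the Hessian of $\Psi_\theta$ has one positive and $n-1$ negative eigenvalues. The signs are reversed for $R$.

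For Theorem 2, take $\theta$ near the minimizer in Lemma 7(c), with $\Phi_1=0$ and $\Phi_2<0$. Then the Hessian in (5) is negative definite, and $J(\theta)$ is arbitrarily close to $I_2$. ■

## V. The Critical Scaling Parameter

In this section we prove Theorem 3, and constants do not depend on $h$. After a translation we may assume $\mathbf w_*=0$. Write $d_e=d_e(\mathbf w)=\mathbf w^\top\mathbf x_e-\epsilon_e$ and $G_e=G(d_e/h)$. Then

$$\nabla R=\frac{2c_0}{m^2}\sum_eG_ed_e\mathbf x_e,\qquad\nabla^2R=-\frac{2c_0}{m^2}\sum_eG''(d_e/h)\,\mathbf x_e\mathbf x_e^\top.\tag{10}$$

For a forest $B$ with $k$ edges, let $X_B$ be the $k\times n$ matrix with rows $\mathbf x_e^\top$, and let $\epsilon_B=(\epsilon_e)_{e\in B}$. Let $\sigma(B)$ be the $\min(k,n)$-th largest singular value of $X_B$.

**Lemma 10:** For $1\le k\le n+1$, the matrix $X_B$ has a density bounded by $C\exp(-c\sum_{e\in B}\|\mathbf x_e\|)$, and $\Pr(\sigma(B)\le t)\le Ct^{|n-k|+1}$. Hence w.h.p. all forests satisfy

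$$\sigma(B)\ge m^{-n+3/4}\ \text{ if }1\le k\le n-1,\qquad\sigma(B)\ge m^{-n-5/4}\ \text{ if }k=n+1.\tag{11}$$

*Proof:* Choose a root in each tree. The map from the observations to the roots and edge differences is linear with determinant $\pm1$. Integrating out the roots gives the density bound.

If $k\le n$ and $\sigma(B)\le t$, then some row is within $\sqrt k\,t$ of the span of the others, which has codimension at least $n-k+1$. Integrating over that row first gives the probability bound. If $k=n+1$, argue in the same way with columns. A union bound over at most $m^{2k}$ forests gives (11). ■

*Proof of Theorem 3(a):* Let $h\ge h_m$ and $H=h\sqrt{\log m}$. Put $H_m=h_m\sqrt{\log m}$, so that $H_m/m^{2n-2}\to\infty$. None of the events used below depends on $h$.

*Step 1: Stationary points are near or very far.* Suppose $\mathbf w^\top\nabla R(\mathbf w)\le0$. Then $\sum_eG_ed_e(d_e+\epsilon_e)\le0$, and so w.h.p.

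$$\sum_eG_ed_e^2\le\sum_eG_e\epsilon_e^2\le Cm^2.\tag{12}$$

Put $s_e=\mathbf u^\top\mathbf x_e$ with $\mathbf u=\mathbf w/h$. The function $s\sqrt{G(s)}$ is 1-Lipschitz, so (12) and the triangle inequality give

$$\sum_es_e^2G(s_e)\le Cm^2/h^2=o(1).$$

Proposition 8, applied with zero noise and $\theta=(1,0)$, shows that the left side is at least $1$ for $r_0\le\|\mathbf u\|\le m^{7/4}$. For $\|\mathbf u\|\le r_0$, it is at least $G(r_0)\sum_{\|\mathbf x_e\|\le1}s_e^2\ge cm^2\|\mathbf u\|^2$ w.h.p. Hence, for a constant $C_0$,

$$\|\mathbf w\|\le C_0\qquad\text{or}\qquad\|\mathbf w\|>hm^{7/4}.$$

On the ball of radius $2C_0$, all $|d_e|<h$, so $\nabla^2R\succ0$. On its boundary the radial derivative is positive. This ball therefore contains exactly one stationary point, a nondegenerate local minimizer.

*Step 2: There are no far stationary points.* Suppose $\nabla R(\mathbf w)=0$ and $\|\mathbf w\|>hm^{7/4}$. If $h\le|d_e|\le H$, then $G_ed_e^2\ge h^2m^{-1/2}$, which contradicts (12). So every pair is either *active*, meaning $|d_e|<h$, or satisfies $|d_e|>H$.

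Inactive pairs have $d_e^2>\epsilon_e^2$, and active pairs have $G_e\ge1/2$. Thus (12) gives $\sum_{\rm active}d_e^2\le2\sum_{\rm active}\epsilon_e^2$, and hence

$$\sum_{\rm active}(\mathbf w^\top\mathbf x_e)^2\le6\sum_{\rm active}\epsilon_e^2.\tag{13}$$

Let $B$ be a spanning forest of the active graph, with $k$ edges. Every active $(\mathbf x_e,\epsilon_e)$ is a signed sum along a path in $B$. A graph whose spanning forests have at most $n$ edges has at most $\binom{n+1}2$ edges.

*Case $k\le n-1$.* By (11), there is $\mathbf w'$ with $\|\mathbf w'\|\le CLm^{n-3/4}$ and $d_e(\mathbf w')=0$ on $B$, and hence on all active pairs. (Take $\mathbf w'=0$ if $k=0$.) Every pair has $|d_e(\mathbf w')|<H$, and inactive pairs exist. Therefore

$$(\mathbf w-\mathbf w')^\top\nabla R(\mathbf w)=\frac{2c_0}{m^2}\sum_eG_e\,d_e(\mathbf w)\big(d_e(\mathbf w)-d_e(\mathbf w')\big)>0,$$

a contradiction.

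*Case $k\ge n+1$.* If there are at most $n(n+1)$ active pairs, then (13) gives $|\mathbf w^\top\mathbf x_e|\le CL$ for all of them. Otherwise it gives this bound for at least half of them. In either case the bound holds on some forest with $n+1$ edges. By (11), $\|\mathbf w\|\le CLm^{n+5/4}<hm^{7/4}$, a contradiction.

*Case $k=n$.* Now (13) gives $\|X_B\mathbf w\|\le C\|\epsilon_B\|$. Let $\mathbf a_B$ be a unit right singular vector for $\sigma(B)$. By (11) and interlacing, the other singular values are at least $m^{-n+3/4}$. Thus $\mathbf w=t\mathbf a_B+\mathbf w''$, where

$$|t|\,\sigma(B)\le C\|\epsilon_B\|,\qquad\|\mathbf w''\|\le CLm^{n-3/4}.$$

Every pair sharing no vertex with the edges of $B$ is inactive, so it satisfies $|t\,\mathbf a_B^\top\mathbf x_e|\ge H/2$. Let $\Delta_B$ be the minimum of $L$ and of $|\mathbf a_B^\top\mathbf x_e|$ over these pairs. On $\Omega$ we obtain

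$$\sigma(B)\le C\|\epsilon_B\|\Delta_B/H_m.\tag{14}$$

We show that w.h.p. no forest with $n$ edges satisfies (14). Fix $B$ and condition on its observations. Lemma 4 gives $\Pr(\Delta_B>y)\le\exp(-cm^2y)$ for $y\le c/m$. Since $\Delta_B\le L$, the conditional law of $\Delta_B$ is stochastically dominated by a fixed law with mean $O(m^{-2})$. As $\epsilon_B$ is independent of $X_B$, Lemma 10 bounds the probability of (14) by $Cm^{-2}/H_m$. The sum over all $B$ is at most $Cm^{2n-2}/H_m\to0$.

*Step 3: The iterates are bounded.* We use the following theorem of Aharoni, Duchet, and Wajnryb [17]: every sequence obtained by successive orthogonal projections onto members of a finite family of hyperplanes in $\mathbb R^n$ is bounded.

Let $P_e$ be the projection onto $\{d_e=0\}$. Let $\mathcal O$ be the set of images of $\mathbf w_0$ under all finite products of the $P_e$, including the empty product. This set is bounded. Otherwise, since projections are nonexpansive, the corresponding set for every point would be unbounded, and concatenating products would give an unbounded sequence.

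The convex hull of $\mathcal O$ is invariant under each affine map $P_e$. By (10), a gradient step has the form

$$\mathbf w\mapsto\mathbf w+\sum_e\alpha_e(P_e\mathbf w-\mathbf w),\qquad\alpha_e=2c_0\eta_tG_e\|\mathbf x_e\|^2/m^2\ge0.$$

W.h.p. $\sum_e\alpha_e\le2c_0\eta_t\operatorname{tr}\hat V\le1$. So the iterates stay in this convex hull, and Lemma 5 gives convergence. ■

*Proof of Theorem 3(b):* Now put $H=8h_m\sqrt{n\log m}$. By the hypothesis, we can choose $\tau=\tau_m$ with

$$m^{2n}\tau/N_m\to\infty,\qquad m^2H\tau\to0.$$

Choose a singular $n\times n$ matrix $A_0$ whose rows lie in $\{g>0\}$, with any $n-1$ rows linearly independent. Every column of its adjugate is then nonzero. Let $B$ denote an ordered tuple of $n$ disjoint ordered pairs. Since the noise is not constant, $\operatorname{adj}(A_0)\epsilon_B\ne0$ with positive probability.

Hence there are a ball $\mathcal U$ around $A_0$ and a bounded set $\mathcal E$ with $\Pr(\epsilon_B\in\mathcal E)>0$ that have the following property. For $A\in\mathcal U$ and $\mathbf y\in\mathcal E$, the vector $\operatorname{adj}(A)\mathbf y$ and all columns of $\operatorname{adj}(A)$ have norm at least $c$, and $g\ge c$ at each row of $A$. Call $B$ *good* if

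$$X_B\in\mathcal U,\qquad\epsilon_B\in\mathcal E,\qquad\tau/2\le\det X_B\le\tau.$$

Since $\nabla\det(A_0)\ne0$, this has probability between $c\tau$ and $C\tau$.

Suppose $B'$ contains an observation outside $B$. Given all other observations, $B'$ is good with probability at most $C\tau$. Indeed, its determinant is affine in the remaining input, and goodness requires the gradient of this affine function to have norm at least $c$. Disjoint tuples are independent. So the number of good tuples has mean of order $m^{2n}\tau$ and variance at most $C(m^{4n-1}\tau^2+m^{2n}\tau)$. W.h.p. it is at least $cm^{2n}\tau$.

For good $B$, put $\mathbf w_B=X_B^{-1}\epsilon_B$. Then $\|\mathbf w_B\|\ge c/\tau$ and $\|X_B^{-1}\|\le C/\tau$. For $e\notin B$, the graph $B\cup\{e\}$ is a forest. Conditioning on the noise and using the density bound in Lemma 10, we get

$$\Pr\big(B\text{ good},\ |d_e(\mathbf w_B)|\le H\big)\le C\tau\cdot H\tau.$$

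The expected number of good tuples that admit such an $e$ is thus $o(m^{2n}\tau)$. W.h.p. there remain at least $N_m$ good tuples, distinct as sets of edges, with $|d_e(\mathbf w_B)|>H$ for all $e\notin B$.

Fix such a tuple and any $h\le h_m$. Consider the ellipsoid

$$U_B=\{\mathbf w:\|X_B(\mathbf w-\mathbf w_B)\|\le h\tau/m\}.$$

On it, $\|\mathbf w-\mathbf w_B\|\le Ch/m$. On $\Omega$, we therefore have $|d_e|\ge H/2$ for $e\notin B$, while $|d_e|\le h\tau/m$ for $e\in B$. In particular, the ellipsoids are disjoint.

The sum $\sum_{e\in B}G_e$ equals $n$ at the center. On the boundary it is at most $n-\tau^2/(4m^2)\le n-m^{-4n-2}/4$. All other pairs together contribute at most $m^{2-8n}$. Hence $R$ attains its minimum over $U_B$ in the interior.

In the Hessian sum in (10), the pairs of $B$ contribute at least $\frac12X_B^\top X_B\succeq cm^{-4n}I$. The other pairs contribute a matrix of norm at most $L^2m^{2-7n}$. So the minimizer is nondegenerate. ■

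## VI. Discussions

With the usual choice $\mathbf w_0=0$, Theorem 1 is a statement about signal strength. The landscape around $\mathbf w_*$ does not depend on $\mathbf w_*$. Under (A) and (B), one fixed $h$ therefore serves all signals with $\|\mathbf w_*\|\le(1-\delta)I_1hr_m$, whereas the lower bound on $h$ in [1] grows with the size of the response. Our result concerns the limit of the iteration and gives no bound on the number of steps from a distant start.

The three theorems describe worst-case starting points. For bounded noise, the largest ball in which *almost every* starting point succeeds has radius between $(I_1-o(1))hr_m$ and $(I_2+o(1))hr_m$. We have not determined its constant, nor the behavior from a random starting point beyond this scale.

We have assumed a fixed dimension, the Gaussian kernel, and independent noise, while [1] allows other kernels and heteroscedastic noise. We have also assumed light tails. If the noise has no exponential moment, then $\Lambda(\theta_1,0)=\infty$ for all $\theta_1>0$, so $I_1=0$. This suggests that the radius is then of smaller order than $m^2/\log m$, and finding that order remains open.
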